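# Network Interdiction with Many Budgets: An $O(n^\varepsilon\log 2k)$ Pseudo-Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An interdictor has $k$ resources, each with its own budget, and spends them on removing arc capacity from a directed $n$-node network so as to minimize the max flow. Lagrangian relaxation finds an attack that exceeds each budget, and the optimal flow value, by a factor of at most $k+1$. We prove three results. (1) For every fixed $\varepsilon>0$, with $k$ part of the input, the factor $O(n^\varepsilon\log 2k)$ is achievable in deterministic polynomial time, and $n^{o(1)}\log 2k$ in quasi-polynomial time. (2) For fixed $k$, no constant below $k+1$ is achievable in polynomial time, assuming the Small-Set Expansion Hypothesis and $\mathrm P\ne\mathrm{NP}$. (3) The bounds in (1) are true approximation ratios for min-max $s$–$t$ cut with $k$ scenarios, and for undirected min-max multicut and correlation clustering. For the node-wise versions of these problems this replaces $O(\sqrt n)$ by $O(n^\varepsilon)$.

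## 1 Introduction

Let $G=(V,E)$ be a directed graph with $n$ nodes, a source $s$, a sink $t$, and capacities $c_e\ge0$. An $s$–$t$ *cut* is the set $\delta^+(U)$ of arcs leaving a node set $U$ with $s\in U$ and $t\notin U$. In *Network Interdiction with $k$ budgets* ($k$-NI), resource $i$ has a budget $B_i>0$ and can remove arc $e$ at cost $r^i_e\ge0$. An *attack* chooses fractions $z^i_e\ge0$ with $\sum_i z^i_e\le1$. It spends $\sum_e r^i_ez^i_e$ of resource $i$, and its *residual capacity* is the max flow value under the capacities $c_e(1-\sum_iz^i_e)$. Let $C^*$ be the least residual capacity of an attack that respects all budgets.

An *$(\alpha_0,\dots,\alpha_k)$-approximation* returns an attack with residual capacity at most $\alpha_0C^*$ that spends at most $\alpha_iB_i$ of each resource $i$. When all $\alpha_i$ equal $\alpha$ we call it an *$\alpha$-pseudo-approximation*.

The problem is strongly NP-hard already for $k=1$ [14, 20]. Burch et al. [2] gave a pseudo-approximation based on the LP, or Lagrangian, relaxation. McCormick, Oriolo and Peis [12] showed how to compute it by Discrete Newton for any fixed $k$, and drew attention to the case where $k$ is part of the input. Their concern there was the running time, but the guarantee also deteriorates: the best uniform factor that the relaxation gives is $k+1$.

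We ask whether this linear loss is a feature of the problem or only of the relaxation. The answer depends on whether $k$ is fixed.

1. *Many budgets.* For every fixed $\varepsilon>0$, $k$-NI has a deterministic polynomial-time $O(n^\varepsilon\log 2k)$-pseudo-approximation. Thus, once $k\ge n^{\gamma}$ for some fixed $\gamma>0$, the factor $k+1$ drops to an arbitrarily small power of $k$. In quasi-polynomial time the factor is $n^{o(1)}\log 2k$ (Section 3).
2. *A fixed number of budgets.* Assume the Small-Set Expansion Hypothesis and $\mathrm P\neq\mathrm{NP}$. Then constants $(\alpha_0,\dots,\alpha_k)$ are achievable in polynomial time exactly when $\sum_i1/\alpha_i\le1$, which is what the relaxation gives. So any factor below $k+1$ has to depend on the size of the instance (Section 3.1).
3. *Min-max cuts and clustering.* The factors in item 1 are approximation ratios for directed min-max $s$–$t$ cut with $k$ scenarios, where the standard ratio is $k$ [1]. They also hold for undirected min-max multicut and correlation clustering. With one scenario per node we get $O(n^\varepsilon)$, improving the $O(\sqrt n)$ of Charikar, Gupta and Schwartz [3] (Section 4).

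Items 1 and 3 come from one algorithm, which rounds a Sherali–Adams lift [19] of the min cut LP (Section 2). Section 5 treats all-or-nothing removal and lists what remains open.

Throughout, data are rational, logarithms are to base 2, and $n\ge4$.

## 2 The Gate Algorithm

We work with the following *Budgeted Cut Problem*. There are $K$ criteria. Each arc $e$ has its own non-empty finite set $O_e$ of *options*, and option $o$ has a price $w^i_o\ge0$ in criterion $i$. A solution is an $s$–$t$ cut together with, for each arc $e$ of the cut, a *mix*: numbers $\zeta_o\ge0$ for $o\in O_e$ that sum to 1. Its *load* in criterion $i$ is $\sum_o w^i_o\zeta_o$, where $\zeta_o=0$ for arcs outside the cut. We want every load to be at most 1.

Define
$$J=1+\Big\lceil\sqrt{\log n/\log\log n}\,\Big\rceil,\qquad \kappa=\big\lceil n^{1/(J-1)}\big\rceil,\qquad \Lambda=\max\{4(1400J)^J,\ J\kappa^2\}.$$
Then $\Lambda=2^{O(\sqrt{\log n\log\log n})}=n^{o(1)}$.

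**Theorem 1.** *There is a deterministic algorithm that, given a Budgeted Cut instance and an integer $T\ge1$, either correctly reports that no solution has all loads at most 1, or finds a solution with all loads at most*
$$\rho_T=\lceil n^{1/T}\rceil^2\,(24\Lambda^2)^T\log 2K .$$
*Its running time is $n^{O(T)}$ times a polynomial in the input size.*

Taking $T=\lceil3/\varepsilon\rceil$ for fixed $\varepsilon$ gives $\rho_T=O(n^\varepsilon\log2K)$ in polynomial time. Taking $T=\lceil(\log n/\log\log n)^{1/4}\rceil$ gives, in quasi-polynomial time,
$$\rho_T=2^{O((\log n)^{3/4}(\log\log n)^{1/4})}\log 2K .$$

The usual rounding of the min cut LP cuts the node potentials at a random threshold. This preserves each load in expectation. However, there is only one random choice, so every outcome may overload some criterion.

We instead choose a thin slab of potentials. We cover the paths that cross the slab by subproblems called gates, and solve each gate recursively using a conditioned LP solution. Every gate has fractional load at most 1 in every criterion, and different gates need no coordination. Their total load therefore concentrates.

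Recursing independently on conditioned solutions of a hierarchy is a known technique. It was used for directed Steiner tree [18] and, closest to our setting, for paths with many cost functions [11] (see also [10]). A path splits into two independent subproblems at any of its nodes. A cut in a general graph has no such splitting, and our main step, Lemma 1, supplies a substitute.

### 2.1 The Lifted LP

A *condition* is a pair $\pi=(X,Y)$ of node sets, standing for the event that $X\subseteq U$ and $Y\cap U=\emptyset$. Its size is $|\pi|=|X|+|Y|$. We write $\pi+uv=(X\cup\{u\},Y\cup\{v\})$, and say that $(X',Y')$ *extends* $\pi$ if $X'\supseteq X$ and $Y'\supseteq Y$.

The LP of level $L$ has variables $p(\pi)\ge0$ for $|\pi|\le L$, and $q(\pi,o)\ge0$ for $|\pi|\le L-2$ and every option $o$. We fix $p(\emptyset,\emptyset)=1$, and $p(X,Y)=0$ if $X\cap Y\neq\emptyset$. The constraints are
$$p(X,Y)=p(X\cup\{v\},Y)+p(X,Y\cup\{v\})\qquad\text{for } |X|+|Y|<L,\ v\in V,\tag{1}$$
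$$\textstyle\sum_{o\in O_e}q(\pi,o)=p(\pi+uv)\qquad\text{for } e=(u,v)\in E,\tag{2}$$
$$q(\pi',o)\le q(\pi,o)\qquad\text{if $\pi'$ extends $\pi$},\tag{3}$$
$$\textstyle\sum_o w^i_o\,q(\pi,o)\le p(\pi)\qquad\text{for every criterion } i,\tag{4}$$
$$p(\{s\},\{t\})=1.\tag{5}$$
A solution $(U,\zeta)$ with all loads at most 1 gives a feasible point. Indeed, let $p(\pi)\in\{0,1\}$ indicate whether $U$ satisfies $\pi$, and put $q(\pi,o)=p(\pi)\zeta_o$.

Fix a feasible point. For $\pi=(X,Y)$ with $p(\pi)>0$ and $|\pi|\le L-2$, define
$$x_v=\frac{p(X\cup\{v\},Y)}{p(\pi)},\qquad \ell(u,v)=\frac{p(\pi+uv)}{p(\pi)},\qquad d(u,v)=\ell(u,v)+\ell(v,u).$$
We call these the *potential*, the *length* and the *distance* under $\pi$. They are defined for all nodes and pairs of nodes.

If $|\pi|\le L-3$, then by (1) any three nodes have a joint distribution given $\pi$, in which $x_v=\Pr[v\in U]$ and $\ell(u,v)=\Pr[u\in U,\,v\notin U]$. Hence $\ell$ and $d$ satisfy the triangle inequality, and
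$$2\ell(u,v)=d(u,v)+x_u-x_v,\qquad x_u-x_v\le\ell(u,v)\le d(u,v).\tag{6}$$
Directed metrics of this form are studied in [4].

A *task* is a pair $(R,\pi)$ with $R\subseteq V$, $p(\pi)>0$ and $|\pi|\le L-2$. A directed path is *critical* for the task if it lies in $R$, starts at a node with $x\ge3/4$, and ends at a node with $x\le1/4$. Here the potentials are taken under $\pi$. The load of the task is
$$\mathrm{load}_i(R,\pi)=\frac1{p(\pi)}\sum_{e\text{ with both ends in }R}\ \sum_{o\in O_e}w^i_o\,q(\pi,o).$$
By (4), every task has load at most 1 in every criterion.

### 2.2 Gates

A *gate* is a triple $(Q,a,b)$ consisting of a node set and two nodes. It represents the task $(Q,\pi+ab)$, in which we condition on $a$ being on the source side and $b$ on the sink side.

**Lemma 1.** *Let $(W,\pi)$ be a task with $|\pi|\le L-4$, let $x,\ell,d$ be taken under $\pi$, and let $D>0$. In polynomial time we can find at most $n^3$ gates $(Q,a,b)$, each with $Q\subseteq W$, such that:*

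*(i) every gate has $\ell(a,b)\ge D/\Lambda$;*

*(ii) every node lies in $Q$ for at most $\Lambda$ gates;*

*(iii) if $P$ is a path in $W$ from $u$ to $v$ whose arcs all have length at most $D/\Lambda$, and if $d(u,v)\ge D$ and $x_u\ge x_v$, then for some gate a subpath of $P$ is critical for $(Q,\pi+ab)$.*

The proof is in the Appendix. The idea is that a path running from near $a$ to near $b$ becomes critical when we condition on $a\in U$ and $b\notin U$. So we would like to take $a$ and $b$ from a net of the metric $d$. A net can have too many points in one neighborhood for (ii) to hold, so we only use nodes around which balls grow slowly. We then show that every path as in (iii) meets two suitably placed such nodes at one of $J$ scales.

By (3), $\mathrm{load}_i(Q,\pi+ab)\le\mathrm{load}_i(Q,\pi)/\ell(a,b)$. Together with (i) and (ii) this gives
$$\sum_{\text{gates}}\mathrm{load}_i(Q,\pi+ab)\le\frac{\Lambda^2}{D}\,\mathrm{load}_i(W,\pi).\tag{7}$$

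We also need a derandomized Chernoff bound in the style of Raghavan [15]. Its short proof is in the Appendix too.

**Lemma 2.** *Let $Y_1,\dots,Y_m$ be random vectors in $[0,M]^K$ with explicitly listed rational distributions. Suppose that every coordinate of $\sum_\tau\mathbb E\,Y_\tau$ is at most $\mu$. In polynomial time we can choose $y_\tau$ in the support of each $Y_\tau$ so that every coordinate of $\sum_\tau y_\tau$ is at most $2\mu+M\log K$.*

### 2.3 The Algorithm and Its Analysis

Solve the LP of level $L=2T+2$. If it is infeasible, report that there is no solution. Otherwise put $N=\lceil n^{1/T}\rceil$ and $D=1/(8N)$. Round 0 has the single task $(V,(\emptyset,\emptyset))$. In each round $h=0,\dots,T-1$, perform Steps 1–3 for every task $(R,\pi)$ of the round, with $x$ and $\ell$ taken under $\pi$. Then perform Step 4.

1. *Buy* every arc $e=(u,v)$ inside $R$ with $\ell(u,v)>D/\Lambda$, unless it was bought before. Give it the mix $\zeta_o=q(\pi,o)/p(\pi+uv)$, which sums to 1 by (2).
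2. Form the $2N$ disjoint *slabs* $\{v\in R:\theta<x_v<\theta+2D\}$ for $\theta=\frac14,\ \frac14+2D,\ \dots,\ \frac34-2D$. Keep $N$ slabs with at most $|R|/N$ nodes each. This is possible because fewer than $N$ slabs can be larger.
3. Apply Lemma 1 to $(W,\pi)$ for each kept slab $W$. Let $y(W)\in\mathbb R^K$ be the total load vector of the tasks represented by its gates.
4. Apply Lemma 2 with one random vector per task, namely $y(W)$ for a uniformly random kept slab $W$. This selects one slab for each task. The gates of the selected slabs give the tasks of round $h+1$.

Finally, let $U$ be the set of nodes reachable from $s$ along arcs that were not bought, and return $\delta^+(U)$ with its mixes.

*Proof of Theorem 1.* A task of round $h$ has $|\pi|\le2h$, so Lemma 1 applies whenever $h<T$. Round $h$ has at most $n^{3h}$ tasks. Together with the size of the LP, this gives the running time.

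*The output is a cut.* Suppose that $P$ is critical for a task of round $h<T$ and contains no bought arc. Then each arc of $P$ has length at most $D/\Lambda$, and by (6) it lowers the potential by at most $D/2$.

Let $W$ be the selected slab of this task, with potentials in $(\theta,\theta+2D)$. Let $v^-$ be the first node of $P$ with $x\le\theta$, and let $v^+$ be the last node before $v^-$ with $x\ge\theta+2D$. These two nodes are not consecutive, and the subpath strictly between them lies in $W$. Its ends $u$ and $v$ satisfy $x_u\ge\theta+\frac32D$ and $x_v\le\theta+\frac12D$. Hence $d(u,v)\ge x_u-x_v\ge D$. By Lemma 1(iii), some subpath of $P$ is critical for a task of round $h+1$.

By (5), every $s$–$t$ path is critical in round 0. A task of round $T$ has at most $n/N^T\le1$ nodes, and so has no critical path. Therefore every $s$–$t$ path contains a bought arc. It follows that $t\notin U$, and by the definition of $U$ all arcs of $\delta^+(U)$ were bought.

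*The loads are small.* Let $\mu_h$ be the largest total load, over all criteria, of the tasks of round $h$. Thus $\mu_0\le1$. For a kept slab $W$ of the task $(R,\pi)$, inequality (7) gives
$$y_i(W)\le8N\Lambda^2\,\mathrm{load}_i(W,\pi)\le8N\Lambda^2 .$$
The $N$ kept slabs are disjoint, so the average of $y_i(W)$ over them is at most $8\Lambda^2\,\mathrm{load}_i(R,\pi)$. Lemma 2 with $M=8N\Lambda^2$ now yields
$$\mu_{h+1}\le16\Lambda^2\mu_h+8N\Lambda^2\log K.\tag{8}$$
The large factor $N$ appears only in the additive term, so it does not compound from round to round. By induction, $\mu_h\le(24\Lambda^2)^hN\log2K$.

An arc bought in the task $(R,\pi)$ has $\zeta_o\le8N\Lambda\,q(\pi,o)/p(\pi)$. So in every criterion the bought arcs have total load at most
$$8N\Lambda\sum_{h<T}\mu_h\ \le\ 16\Lambda\,(24\Lambda^2)^{T-1}N^2\log2K\ \le\ \rho_T.\qquad\square$$

## 3 Network Interdiction

**Interdiction as a budgeted cut.** Treat the surviving capacity as resource 0, by writing $r^0_e=c_e$ and $z^0_e=1-\sum_{i\ge1}z^i_e$. By Max Flow/Min Cut, the residual capacity of an attack is $\min_U\sum_{e\in\delta^+(U)}r^0_ez^0_e$.

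Given a target $B_0>0$, form a Budgeted Cut instance with $K=k+1$ as follows. Arc $e$ has options $0,\dots,k$, where option $i$ has price $r^i_e/B_i$ in criterion $i$ and price 0 in the others. An attack with residual capacity at most $\rho B_0$ and spending at most $\rho B_i$ gives a solution with loads at most $\rho$, by restriction to a min cut. Conversely, such a solution gives such an attack, by leaving the arcs outside the cut untouched.

**Earlier results.** For $k=1$ and no violation of the budget, Chestnut and Zenklusen [5] give a $2(n-1)$-approximation for all-or-nothing removal, and derive hardness from Densest $k$-Subgraph.

The framework of [2, 12] works as follows for general $k$. Take $B_0\le C^*$ to be the value of the LP relaxation. An optimal LP solution is a convex combination of cuts with mixes, whose average load is at most 1 in each criterion. (If $B_0=0$, all of them have residual capacity 0 and criterion 0 is dropped.) If $\sum_i1/\alpha_i\le1$, then one of these cuts has $\sum_i\mathrm{load}_i/\alpha_i\le1$, and so it is an $(\alpha_0,\dots,\alpha_k)$-approximation.

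This relaxation cannot certify a uniform factor below $k+1$. To see this, put $k+1$ bundles in series. Let bundle $i$ consist of $k+1$ parallel arcs with $r^i_e=B_i$ and with prohibitive costs for the other resources. The uniform combination of the bundles has all loads equal to 1, while every actual cut has some load close to $k+1$.

**Our contribution.** For large $k$ the lifted LP does much better.

**Theorem 2.** *For every fixed $\varepsilon>0$, $k$-NI with $k$ part of the input has a deterministic polynomial-time $O(n^\varepsilon\log2k)$-pseudo-approximation. In deterministic quasi-polynomial time the factor is $2^{O((\log n)^{3/4}(\log\log n)^{1/4})}\log2k$.*

*Proof.* First try the target $B_0=0$, which we model by dropping criterion 0 and deleting option 0 from every arc with $c_e>0$. If $C^*=0$, the algorithm of Theorem 1 returns a solution for this target.

In general $C^*$ is the optimum of a linear program over one fixed cut. So if it is positive, it lies between $2^{-b}$ and $2^b$ for some $b$ polynomial in the input size. Try the powers of 2 in this range in increasing order. The first target for which Theorem 1 returns a solution is at most $2C^*$. The resulting attack is a $2\rho_T$-pseudo-approximation. Now choose $T$ as described after Theorem 1. $\square$

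### 3.1 A Fixed Number of Budgets

The *Small-Set Expansion Hypothesis* (SSEH) of Raghavendra and Steurer [16] states that for every $\eta>0$ there is a $\delta>0$ such that it is NP-hard to distinguish two kinds of regular graph. In the first, some set containing a $\delta$ fraction of the nodes has edge expansion at most $\eta$. In the second, all such sets have expansion at least $1-\eta$.

**Theorem 3.** *Assume SSEH and $\mathrm P\ne\mathrm{NP}$. Fix $k\ge1$ and rational constants $\alpha_0,\dots,\alpha_k\ge1$. Then $k$-NI has a polynomial-time $(\alpha_0,\dots,\alpha_k)$-approximation if and only if $\sum_{i=0}^k1/\alpha_i\le1$.*

For $k=1$, this says that under these assumptions the trade-off $(1+\epsilon,\,1+1/\epsilon)$ that follows from [2] cannot be improved at any point.

The "if" direction was shown above. The "only if" direction is proved in the Appendix, by a short reduction from a theorem of Raghavendra, Steurer and Tulsiani [17]. Encoding a balanced partition as an $s$–$t$ cut with two objectives goes back to Papadimitriou and Yannakakis [13].

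## 4 Min-Max Cuts and Clustering

In *min-max $s$–$t$ cut* we are given $K$ non-negative weightings $w^1,\dots,w^K$ of the arcs, called *scenarios*. We want a cut whose largest weight over the scenarios is minimum. Summing the scenarios gives a $K$-approximation [1]. No ratio $\log^{1-\epsilon}K$ is possible unless NP has quasi-polynomial algorithms [8].

In *min-max correlation clustering* the graph is undirected, not necessarily complete, and each edge is labeled $+$ or $-$. A partition of the nodes pays for the $+$ edges between clusters and the $-$ edges inside clusters. Again we minimize the largest payment over $K$ scenarios. In *min-max multicut* the partition must separate given pairs of nodes, and it pays for the edges between clusters.

The *node-wise* versions have a single weight function and one scenario for each node, consisting of the edges at that node. For these, [3] gives the ratio $O(\sqrt n)$, and [7] treats other norms. We know of no better earlier bound on general weighted graphs.

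**Theorem 4.** *Directed min-max $s$–$t$ cut, undirected min-max multicut, and min-max correlation clustering have deterministic polynomial-time $O(n^\varepsilon\log2K)$-approximations for every fixed $\varepsilon>0$, and quasi-polynomial-time $n^{o(1)}\log2K$-approximations. For the node-wise versions the ratios are $O(n^\varepsilon)$ and $n^{o(1)}$.*

*Proof.* An optimum of 0 is detected by a reachability computation. Otherwise we search over powers of 2 and rescale the weights. Losing a factor of 2, it suffices to find a solution with small loads whenever one with all loads at most 1 exists. Min-max $s$–$t$ cut is then Budgeted Cut with one option per arc, and Theorem 1 applies.

For clustering, replace each $+$ edge by two opposite arcs, each with a single option priced at the weights of the edge. Use the LP of level $2T+4$, with (5) replaced by
$$d(u,v)\le\tfrac12\ \text{ for each $-$ edge } uv,\qquad \sum_{-\text{ edges }uv}w^i_{uv}\,\big(1-2d(u,v)\big)\le1\ \text{ for each } i.\tag{9}$$
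Here and below, $d$ is taken under the empty condition, so these constraints are linear.

Given a clustering with loads at most 1, let $U$ contain each cluster independently with probability $1/2$. Every outcome gives a point satisfying (1)–(4). In their average, $d$ is $0$ inside clusters and $1/2$ between clusters, so (9) holds as well. Thus the LP is feasible.

To round, apply Lemma 1 with $W=V$, the empty condition, and $D=1/4$. Buy the arcs of length greater than $1/(4\Lambda)$, which have total load at most $4\Lambda$. Then run the $T$ rounds of Section 2.3, starting from the tasks of all these gates. By (7), $\mu_0\le4\Lambda^2$. By (8), the rounds buy a load of at most $4\Lambda^2\rho_T$. Delete each $+$ edge that has a bought arc, and take the components of the remaining $+$ edges as clusters.

Suppose that two nodes $u,v$ of one cluster have $d(u,v)\ge1/4$, and name them so that $x_u\ge x_v$. There is a path from $u$ to $v$ with no bought arc. By Lemma 1(iii) it contains a critical path of a starting task, which the proof of Theorem 1 rules out.

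So every $-$ edge inside a cluster has $1-2d(u,v)>1/2$, and by (9) these edges weigh at most 2 in each scenario. Every load is therefore at most $4\Lambda^2\rho_T+4\Lambda+2$, which gives the claimed ratios.

For multicut, label all edges $+$ and add a $-$ edge for each pair to be separated. Give the new edges weight 2 in one new scenario and weight 0 in the others. By (9), none of them can end up inside a cluster.

The node-wise versions have $K=n$. The undirected node-wise $s$–$t$ cut is the case of multicut with one pair. $\square$

## 5 Extensions

**All-or-nothing removal:** Suppose that each arc must be either left intact or removed entirely by one resource, and that $C^*$ is defined accordingly. Theorem 2 still holds. For each target $B_0$, discard every option with a price above 1, since no feasible solution uses it. If an arc loses all its options, constraint (2) gives it length 0 and it is never bought. Run the algorithm, and then apply Lemma 2 with $M=1$ to the mixes. This selects one option for each arc of the cut, with all loads at most $2\rho_T+\log K$.

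**What remains open:** We do not know whether $n^\varepsilon$ can be replaced by a polylogarithmic factor, even in quasi-polynomial time. Our guarantee also treats all criteria alike. The Lagrangian method can hold the residual capacity to $(1+\epsilon)C^*$ by overspending by a factor $k(1+1/\epsilon)$, and we do not improve that end of the trade-off. Finally, our algorithm solves a large LP, so it does not provide the combinatorial method for non-fixed $k$ that [12] asks for.

## Appendix

### Proofs of Section 2

**Proof of Lemma 1.** Looking for a scale at which balls grow slowly is familiar from region growing and metric embeddings [9, 6]. Here we need slow growth at two nodes of one path, at the same scale, with a large *directed* length between them. An arc of length 0 can jump a long distance if it raises the potential, so we keep track of how steeply subpaths climb.

Write $\mathrm{ball}(v,r)=\{u\in W:d(u,v)\le r\}$. For $0\le j\le J$ put
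$$D_j=\frac{D}{(1400J)^j},\qquad g_j(u,v)=\frac{j}{2J}\,d(u,v)+x_u-x_v .$$
Each $g_j$ satisfies the triangle inequality, though it may be negative. By (6),
$$g_j(u,v)+\tfrac12d(u,v)\le2\ell(u,v).\tag{10}$$

All paths below lie in $W$, and their arcs have length at most $D/\Lambda\le D_J/4$. Call a path from $u$ to $v$ *$j$-long* if $d(u,v)\ge D_j$ and $g_j(u,v)\ge0$. Call it a *$j$-segment* if, in addition, it lies in $\mathrm{ball}(u,5D_j)$.

**Lemma 3.** *Let $0\le j<J$. Every $j$-long path contains two $(j+1)$-segments whose first nodes $u'$ and $v'$ occur in this order and satisfy $\ell(u',v')\ge347D_{j+1}$.*

*Proof.* Let the path run from $u$ to $v$, and write $\Delta=D_{j+1}$ and $g=g_{j+1}$. Then
$$g(u,v)=g_j(u,v)+\frac{d(u,v)}{2J}\ge\frac{D_j}{2J}=700\Delta .$$

Chop the path into consecutive pieces. A *full piece* ends at the first node at distance at least $\Delta$ from its start, and the next piece starts at that node. What remains at the end is a *tail*, possibly a single node, whose nodes are all at distance less than $\Delta$ from its start.

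Consider a full piece from $y$ to $y'$. The node before $y'$ is within distance $\Delta$ of $y$, and the last arc has length at most $\Delta/4$. So $\ell(y,y')\le\frac54\Delta$. The same bound holds for the tail. By (10), every piece therefore satisfies
$$g(y,y')+\tfrac12d(y,y')\le\tfrac52\Delta.\tag{11}$$

Call a full piece *good* if $g(y,y')\ge0$. A good piece has $\Delta\le d(y,y')\le5\Delta$ by (11), and its other nodes are within distance $\Delta$ of $y$. Hence it is a $(j+1)$-segment.

A good piece exists, since otherwise the triangle inequality would give $g(u,v)\le\frac52\Delta$. Let $u'$ and $v'$ be the first nodes of the first and the last good piece. All pieces before $u'$ have negative $g$. From $v'$ on, only the last good piece and the tail can have non-negative $g$. By the triangle inequality, (11) and (10),
$$700\Delta\le g(u,v)\le g(u',v')+5\Delta\le2\ell(u',v')+5\Delta .$$
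This gives $\ell(u',v')\ge347\Delta$, and in particular the two pieces are distinct. $\square$

*Construction of the gates.* For $1\le j\le J-1$, call $v\in W$ *$j$-heavy* if
$$\kappa\,|\mathrm{ball}(v,28D_{j+1})|\ \ge\ |\mathrm{ball}(v,23D_j)| .$$
Choose greedily a maximal set $H_j$ of $j$-heavy nodes at pairwise distances greater than $56D_{j+1}$. For every ordered pair $a,b\in H_j$ with $\ell(a,b)\ge224D_{j+1}$, create the gate $(Q,a,b)$ with
$$Q=\mathrm{ball}(a,11D_j)\cap\mathrm{ball}(b,11D_j).$$
There are at most $Jn^2\le n^3$ gates. Property (i) holds because $D_{j+1}\ge D_J\ge D/\Lambda$.

*Property (ii).* Fix $j$ and a node $y\in W$. If $a\in H_j$ is within distance $11D_j$ of $y$, then
$$\mathrm{ball}(a,28D_{j+1})\subseteq\mathrm{ball}(y,12D_j)\subseteq\mathrm{ball}(a,23D_j).$$
The balls on the left are disjoint for different $a\in H_j$. Since $a$ is heavy, each of them contains at least a $1/\kappa$ fraction of the middle ball. So there are at most $\kappa$ such nodes $a$, and $y$ lies in at most $\kappa^2$ gates of scale $j$. Summing over $j$ gives at most $J\kappa^2\le\Lambda$.

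*Property (iii).* The path $P$ is $0$-long, so by Lemma 3 it contains a $1$-segment $P_1$.

Suppose that we have a $j$-segment $P_j\subseteq P$ with first node $u_j$, where $j\le J-1$. Lemma 3 gives two $(j+1)$-segments inside $P_j$. If both of their first nodes are $j$-heavy, stop. Otherwise let $P_{j+1}$ be one whose first node $u_{j+1}$ is not $j$-heavy. Since $d(u_j,u_{j+1})\le5D_j$,
$$\kappa\,|\mathrm{ball}(u_{j+1},28D_{j+1})|<|\mathrm{ball}(u_{j+1},23D_j)|\le|\mathrm{ball}(u_j,28D_j)| .$$
If this happened for all $j=1,\dots,J-1$, we would get $|\mathrm{ball}(u_J,28D_J)|<n/\kappa^{J-1}\le1$, which is impossible. So the process stops at some $j\le J-1$.

At that point $P_j$ contains $j$-heavy nodes $u'$ and $v'$, in this order, with $\ell(u',v')\ge347D_{j+1}$. By the maximality of $H_j$, there are $a,b\in H_j$ with $d(a,u')\le56D_{j+1}$ and $d(b,v')\le56D_{j+1}$. The triangle inequality for $\ell$ gives
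$$\ell(a,b)\ge(347-112)D_{j+1}\ge224D_{j+1},$$
so $a$ and $b$ define a gate $(Q,a,b)$. Any two nodes of $P_j$ are within distance $10D_j$ of each other, and $56D_{j+1}\le D_j$. Hence $P_j$ lies in $Q$.

Finally, let $x'$ be the potential under $\pi+ab$. By (1), $p$ does not increase when a condition is extended. Therefore
$$1-x'_{u'}\le\frac{\ell(a,u')}{\ell(a,b)}\le\frac{56}{224}=\frac14,\qquad x'_{v'}\le\frac{\ell(v',b)}{\ell(a,b)}\le\frac14 .$$
So the subpath from $u'$ to $v'$ is critical for $(Q,\pi+ab)$. $\square$

**Proof of Lemma 2.** Define
$$\Phi(y_1,\dots,y_m)=\sum_{i=1}^K\prod_{\tau=1}^m\Big(1+\frac{y_{\tau,i}}M\Big).$$
Start with $y_\tau=\mathbb E\,Y_\tau$ for all $\tau$. Since $1+z\le4^z$ for $z\ge0$, we have $\Phi\le K4^{\mu/M}$.

The function $\Phi$ is affine in each $y_\tau$. So we can replace the $y_\tau$ one at a time by points of their supports without increasing $\Phi$, using only rational arithmetic. Since $2^z\le1+z$ on $[0,1]$, at the end every coordinate $i$ satisfies
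$$2^{\sum_\tau y_{\tau,i}/M}\le\Phi\le K4^{\mu/M}.$$
Taking logarithms proves the claim. $\square$

### Proofs of Section 3

**Proof of Theorem 3.** Let $H$ be an undirected graph with edge weights $\omega$, scaled so that the weighted degrees $\nu(v)$ sum to 1. Write $\partial S$ for the set of edges leaving $S$. It is shown in [17] that, under SSEH, for every integer $m\ge2$ and all small $\xi,\gamma>0$, it is NP-hard to distinguish the following cases.

- The nodes can be partitioned into $m$ sets $S$, each with $\nu(S)=1/m$ and $\omega(\partial S)/\nu(S)\le\xi+o(\xi)$.
- Every set $S$ has $\omega(\partial S)\ge\Pr[Z\le\theta<Z']-\gamma$. Here $Z,Z'$ are standard Gaussians with correlation $1-\xi/2$, and $\theta$ is given by $\Pr[Z\le\theta]=\nu(S)$.

For fixed $\delta>0$ and $\nu(S)\in[\delta,1-\delta]$, the Gaussian probability is $\Omega(\sqrt\xi)$. Take $\gamma=\xi$ sufficiently small and $\eta=2\xi$. It follows that for all $m$, $\delta$ and $M$ there is an $\eta>0$ for which it is NP-hard to distinguish:

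- *Yes:* there is a partition into $m$ parts of measure $1/m$, with total weight at most $\eta$ between the parts.
- *No:* every set $S$ with $\nu(S)\in[\delta,1-\delta]$ has $\omega(\partial S)\ge M\eta$.

Now suppose that $\sum_i1/\alpha_i>1$. Choose positive rationals $\beta_0,\dots,\beta_k$ with sum 1 and with $\alpha_i\beta_i<1$ for all $i$. Choose a rational $\delta>0$ with $\alpha_i(\beta_i+\delta)<1-3\delta$ for all $i$. Let $m$ be a common denominator of the $\beta_i$, and let $M=k(k+1)/\delta$.

*The network.* For each node $v$ of $H$ create nodes $v_1,\dots,v_k$, and put $v_0=s$ and $v_{k+1}=t$. Recall that $r^0$ denotes capacity. There are two kinds of arcs.

- For $0\le i\le k$, the *rail arc* $(v_i,v_{i+1})$ has $r^i=\nu(v)$, and $r^{i'}=(k/\delta)\nu(v)$ for every $i'\ne i$.
- For each edge $uv$ of $H$ and $1\le j\le k$, the *cross arcs* $(u_j,v_j)$ and $(v_j,u_j)$ have $r^i=\delta\,\omega(uv)/(k\eta)$ for all $i=0,\dots,k$.

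The budgets are $B_i=\beta_i$ for $1\le i\le k$. Call an attack *cheap* if its residual capacity and its spending of every resource are all below $1-3\delta$. This can be tested with one max flow computation.

*Yes case.* Give label $i$ to the nodes of $m\beta_i$ of the parts, for $i=0,\dots,k$. Let $U$ consist of the nodes $v_j$ with $j$ at most the label of $v$. For each $v$ with label $i$, the only arc of its rail in $\delta^+(U)$ is $(v_i,v_{i+1})$. If $i\ge1$, remove this arc with resource $i$. This spends exactly $\beta_i$ of resource $i$.

The cross arcs in the cut have capacity at most $\delta/k$ in each of the $k$ layers. Hence $C^*\le\beta_0+\delta$, and an $(\alpha_0,\dots,\alpha_k)$-approximation returns a cheap attack.

*No case.* Suppose that a cheap attack $z$ exists, and let $\delta^+(U)$ be a min cut after the attack. Then
$$\sum_{e\in\delta^+(U)}r^i_ez^i_e<1-3\delta\qquad\text{for } i=0,\dots,k,\tag{12}$$
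where $\sum_{i=0}^kz^i_e=1$ for each arc $e$.

Let $S_j=\{v:v_j\in U\}$, so that $\nu(S_0)=1$ and $\nu(S_{k+1})=0$. If some $\nu(S_j)$ were in $[\delta,1-\delta]$, the cross arcs of layer $j$ would contribute at least $\delta M/k=k+1$ to the sum of the left-hand sides of (12). This is impossible, so there is an index $i$ with $\nu(S_i)>1-\delta$ and $\nu(S_{i+1})<\delta$.

The cut contains the rail arc $e(v)=(v_i,v_{i+1})$ for every $v\in A=S_i\setminus S_{i+1}$, and $\nu(A)>1-2\delta$. For each of the $k$ indices $i'\ne i$, inequality (12) gives $\sum_{v\in A}\nu(v)z^{i'}_{e(v)}<\delta/k$. Therefore
$$\sum_{v\in A}\nu(v)\,z^i_{e(v)}>1-3\delta,$$
which contradicts (12). So no cheap attack exists.

A polynomial-time $(\alpha_0,\dots,\alpha_k)$-approximation would thus distinguish the two cases. $\square$
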